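# A Tight Trade-off between Width and Frontier Size for Bottom-up Traversals of Tree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we consider the frontier of a bottom-up traversal of a nice tree decomposition, that is, the set of vertices already seen and not yet forgotten. Its size governs the running time of the algorithm of Angel, Morais and Regnault for scheduling with memory constraints. The largest frontier always exceeds the path-width $pw(G)$, and we ask how close to this bound a decomposition of nearly optimal width can get. We show that width $tw(G)+s$ always allows a frontier within a factor $O(1+tw(G)/(s+1))$ of $pw(G)+1$. In the worst case this factor is tight up to a constant, for every tree-width and every $s\ge 0$. Width $O((tw(G)+1)/\varepsilon^2)$ allows a factor $1+\varepsilon$. The main tool is a polynomial-time algorithm that restructures a given tree decomposition along a given path decomposition. It also shows that every graph has a tree decomposition of minimum width whose tree has Strahler number at most $14(pw(G)+1)$.

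## 1 Introduction

In this paper we study the traversals of tree decompositions used by Angel, Morais and Regnault [1] for the scheduling problem $Pk|G,mem|C_{max}$. Their dynamic program visits the nodes of a nice tree decomposition of the neighborhood graph $G(J,E)$ in a bottom-up order $L$. After $i$ nodes, it stores information about each vertex of the *frontier* $J_L(i)$, the set of vertices seen and not yet forgotten. The number of states is exponential in $J_L^{max}:=\max_i|J_L(i)|$. They show that a suitable order achieves $J_L^{max}=O(tw(G)\log n)$, where $n=|J|$.

The frontiers form a path decomposition, so $J_L^{max}\ge pw(G)+1$. A path decomposition attains this bound, but its width may be much larger than $tw(G)$. Conversely, a narrow decomposition may have no good order. For instance, repeatedly halving a path gives a decomposition of width $2$ on which every order has $J_L^{max}=\Omega(\log n)$. Can a single decomposition have both a nearly optimal width and a nearly optimal frontier?

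Formally, for an integer $s\ge0$, let $f_s(G)$ be the minimum of $J_L^{max}$ over all nice tree decompositions of $G$ of width at most $tw(G)+s$ and all their bottom-up orders. We want to determine
$$\rho(w,s):=\sup\Big\{\frac{f_s(G)}{pw(G)+1}\;:\;tw(G)=w\Big\}.$$

### 1.1 Related problems

Aspvall, Proskurowski and Telle [3] minimize the number of tables stored while traversing a *fixed* decomposition, and relate it to the path-width of the tree. Improving on Babu et al. [4], Biedl [6] completes any connected outerplanar graph to a maximal outerplanar graph of path-width at most $4pw(G)+4$. This is a statement of our kind for a class of graphs of tree-width at most two.

The closest general result we know is the Dealternation Lemma of Bojańczyk and Pilipczuk [8]. It provides a decomposition of minimum width whose interleaving with a given decomposition is bounded by a polynomial in the width of the latter. It does not address what extra width can buy. Groenland, Joret, Nadara and Walczak [11] approximate path-width within a factor $O(w)$, given a tree decomposition of width $w$. Their output is not required to come from a bottom-up traversal of one narrow decomposition.

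Trade-offs between width and other parameters appear in [7,9], and Wood [13] bounds the path-width of the tree in tree-partitions of graphs with bounded degree and path-width. To our knowledge, $\rho$ has not been studied.

### 1.2 Main Contribution

We determine $\rho$ up to an absolute constant. For all $w,s\ge0$ (Theorem 2),
$$\frac19\Big(1+\frac{w}{s+1}\Big)\le\rho(w,s)\le105\Big(1+\frac{w}{s+1}\Big).$$
Insisting on optimal width thus costs a factor $\Theta(w)$ in the worst case. Allowing width $(1+\varepsilon)w$, with $1/w\le\varepsilon\le1$, costs a factor $\Theta(1/\varepsilon)$. We also show that $\rho(w,s)$ tends to $1$ as $s/(w+1)$ grows (Theorem 3).

The upper bound follows from a structural result (Theorem 1). Every graph has a tree decomposition of width at most $tw(G)+s$ whose tree has Strahler number $O(1+pw(G)/(s+1))$. This bound is also tight in the worst case.

Our upper bounds are constructive in polynomial time *provided that* a tree decomposition and a path decomposition are given. The results concern the decompositions themselves: for the scheduling problem, an approximation algorithm parameterized by path-width is already known [2].

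### 1.3 Outline of the Paper

Section 2 fixes the terminology. Section 3 describes and analyzes the restructuring algorithm. Section 4 applies it to frontiers and proves the matching lower bound. Section 5 treats larger widths, and Section 6 lists some remaining questions.

## 2 Definitions

Graphs are finite and simple, and $J\neq\emptyset$. For $C\subseteq J$, we write $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$, and $N[C]:=C\cup N(C)$.

**Decompositions.** A *tree decomposition* $(T,X)$ assigns a *bag* $X_u\subseteq J$ to each node $u$ of a tree $T$. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The *width* is the largest bag size minus one. Its minimum is $tw(G)$, and its minimum when $T$ is a path is $pw(G)$.

We freely use three standard facts: every clique lies in a bag, the nodes whose bags meet a connected set form a subtree, and pairwise intersecting subtrees share a node. The *completion* of $(T,X)$ is the graph obtained by making every bag a clique.

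A rooted decomposition is *nice* if each node is of one of four types:

- a Leaf has no child and a bag of size one;
- an Introduce node has one child, and its bag has one more vertex than the child's;
- a Forget node has one child, and its bag is the child's minus one vertex, which is *forgotten*;
- a Join node has two children, both with the same bag as itself.

A *bottom-up layout* $L$ numbers the nodes so that children precede their parents. The frontier $J_L(i)$ consists of the vertices that lie in a bag of one of the first $i$ nodes and are forgotten at none of them. Each vertex belongs to consecutive frontiers, and $J_L(i)$ contains the $i$-th bag. Hence, if $H$ is the completion,
$$J_L^{max}\ge pw(H)+1\ge pw(G)+1.\tag{1}$$

**Strahler number.** In a rooted tree, $T_u$ denotes the subtree formed by $u$ and its descendants. Choose for each node at most one *main* child, and call the edges to the other children *side edges*. The *Strahler number* is the least $r$ such that, for some choice, every path from the root has at most $r-1$ side edges.

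Attaching trees of Strahler number at most $r'$ below a tree of Strahler number $r$ gives Strahler number at most $r+r'$. A tree with at most seven leaves has Strahler number at most $3$: take as main child one with the most leaves below it.

**Separations and chains.** A *separation* of a graph with vertex set $V$ is a pair $(A,B)$ with $A\cup B=V$ such that each edge lies inside $A$ or inside $B$. Its *order* is $|A\cap B|$. A *chain* is a sequence of separations $(A^r,B^r)$, $1\le r\le q$, with $A^r\subseteq A^{r+1}$ and $B^r\supseteq B^{r+1}$. We set
$$(A^0,B^0):=(\emptyset,V),\qquad (A^{q+1},B^{q+1}):=(V,\emptyset),\qquad Z^r:=A^r\cap B^r.$$
The *slabs* $B^r\cap A^{r+1}$, $0\le r\le q$, form a path decomposition. The vertices that slab $r$ shares with other slabs are those of $Z^r\cup Z^{r+1}$.

A path decomposition $P_1,\dots,P_m$ defines separations $(A_i,B_i)$, where $A_i:=P_1\cup\dots\cup P_i$ and $B_i:=P_i\cup\dots\cup P_m$. Note that $A_i\cap B_i=P_i$. A separation $(A,B)$ *fits* an interval of indices $[a,c]$ if $A_a\subseteq A$ and $B_c\subseteq B$. In that case its *trimming* $(A\cap A_c,B\cap B_a)$ is a fitting separation of no larger order. Indeed, a vertex or edge inside $A$ but not inside $A_c$ lies inside $B_c\subseteq B\cap B_a$, and symmetrically.

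Suppose that some intervals are declared *open*, each with a fitting separation as its witness. The *greedy chain* is built as follows. Put $a_0:=1$. As long as possible, let $a_r$ be the least $c>a_{r-1}$ such that $[a_{r-1},c]$ is open, and let $(A^r,B^r)$ be the trimmed witness. This is a chain, since $A^r\subseteq A_{a_r}\subseteq A^{r+1}$ and $B^r\supseteq B_{a_r}\supseteq B^{r+1}$.

If $a_q$ is the last index found, put $a_{q+1}:=m+1$. Define $I_r:=[a_r,a_{r+1}-1]$ for $0\le r\le q$, and $I_{-1}:=\emptyset$. Then:

- **(G1)** Each $I_r$, $0\le r\le q$, is non-open or consists of a single index.
- **(G2)** If a connected set $C'$ avoids $Z^1,\dots,Z^q$, then for some $r$ its closed neighborhood lies in slab $r$, and $C'$ meets $P_i$ only for $i\in I_{r-1}\cup I_r$.

For (G2), observe that $C'$ lies strictly on one side of each separation. It is therefore disjoint from $A^r\cup B^{r+1}$ for some $r$.

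**Partial decompositions.** A *partial decomposition* of $C\subseteq J$ is a rooted tree decomposition of $G[W]$, for some $W$ with $N(C)\subseteq W\subseteq N[C]$, with two properties:

- the root bag contains $N(C)$;
- for each component $C'$ of $G[C\setminus W]$, called a *leftover*, some bag contains $N(C')$.

Attaching a partial decomposition of a leftover $C'$ below a bag containing $N(C')$ gives again a partial decomposition of $C$. A partial decomposition of $J$ without leftovers is a tree decomposition of $G$.

## 3 A Restructuring Algorithm Using Minimum Cuts

The input is a tree decomposition of $G$ with bags of size at most $b$, a path decomposition $P_1,\dots,P_m$ with bags of size at most $p$, and an integer $\delta\ge0$. The algorithm works in rounds of three steps. The first step descends in a tree decomposition until room appears in the bags. The second spends this room on a sweep along the path decomposition. The third removes the errors created by the first two.

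Following a path of the tree until the difficult part branches is a familiar device [10,11]. Moving a separator into a bag along disjoint paths is also a known idea [5,12]. Here they are combined by means of the potential $\omega+\nu$ defined below.

### 3.1 The Restructuring Algorithm

For $C\subseteq J$, an *$i$-cut of $C$* is a separation $(A,B)$ of $G[N[C]]$ with $A_i\cap N(C)\subseteq A$ and $B_i\cap N(C)\subseteq B$. Its *gain* is $|P_i\cap N[C]|-|A\cap B|$. We define
$$\omega_i(C):=|P_i\cap C|,\qquad \nu_i(C):=\text{the largest gain of an $i$-cut of }C,$$
and $\omega(C):=\max_i\omega_i(C)$, $\nu(C):=\max_i\nu_i(C)$. Thus $\nu_i(C)$ measures how much the separator $P_i$ can be shrunk by rerouting it inside $C$.

**Lemma 1.** *Let $C'\subseteq C\subseteq J$ and $1\le i\le m$.*

*(a) Every $i$-cut of $C'$ extends to an $i$-cut $(A,B)$ of $C$ with the same gain, such that $(A_i\cap N[C])\setminus C'\subseteq A$ and $(B_i\cap N[C])\setminus C'\subseteq B$. In particular $\nu_i(C')\le\nu_i(C)$.*

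*(b) $0\le\nu_i(C)\le\omega_i(C)$.*

*(c) $G[N[C]]$ contains $|P_i\cap N[C]|-\nu_i(C)$ disjoint paths from $A_i\cap N(C)$ to $B_i\cap N(C)$. Each of $N(C)\setminus A_i$ and $N(C)\setminus B_i$ has at least $\omega_i(C)-\nu_i(C)$ vertices.*

*Proof.* (a) Place each vertex of $N[C]\setminus N[C']$ as $(A_i,B_i)$ does. The two inclusions hold and the gain is unchanged. An edge with an end in $C'$ already lies inside one side, and any other edge lies inside $A_i\setminus C'$ or $B_i\setminus C'$.

(b) The restriction of $(A_i,B_i)$ has gain $0$, and every $i$-cut satisfies $A\cap B\supseteq P_i\cap N(C)$.

(c) The paths exist by Menger's theorem. Their number is a lower bound on both $|A_i\cap N(C)|$ and $|B_i\cap N(C)|$. Subtracting $|P_i\cap N(C)|$ gives the second claim. $\square$

Each set $C$ handled by the algorithm carries a *guide*, which is a rooted tree decomposition $(T,X)$ of $G[N[C]]$ with bags of size at most $b$. The *missing set* $R$ consists of the vertices of $N(C)$ outside the root bag, and $|R|$ is the *defect*. We use two elementary operations.

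- *Following* a subtree $U$ that contains the root produces the partial decomposition of $C$ with tree $U$ and bags $X_u\cup R$. The vertices of a leftover $C'$ occur only in one component $T_c$ of $T-U$. We say that $C'$ *hangs from* the parent $u$ of $c$. Its guide is $(T,X)$, restricted to $N[C']$ and rerooted at $u$. Every vertex of $N(C')$ occurs in $T_c$, so it lies in $X_u$ if it also occurs in $U$. Hence
$$\text{each vertex of }N(C')\setminus X_u\text{ belongs to }R\text{ and occurs only in }T_c.\tag{2}$$
- *Removing* a set $S\subseteq C$ produces the partial decomposition with the single bag $N(C)\cup S$. Each leftover keeps the restricted guide, and its missing set lies in $R\cup S$.

We now describe one round on a set $C$. Throughout the round, $\omega:=\omega(C)$ and $\nu:=\nu(C)$ are fixed.

**Descend.** Call a set $D\subseteq C$ *wide* if $\omega(D)\ge\omega-\delta$. We grow a path $U$ from the root of the guide. As long as following $U$ would leave exactly one wide leftover, we extend $U$ by the child $c$ of its last node such that this leftover occurs in $T_c$. When this stops, we follow $U$.

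For each wide leftover $D_0$, we choose another wide leftover $D_1$ and an index $i$ with $\omega_i(D_1)\ge\omega-\delta$. We remove $P_i\cap D_0$ from $D_0$ and pass the resulting leftovers to Sweep. The leftovers of $U$ that are not wide go directly to Clean, with $Q=\emptyset$.

**Sweep.** Let $D$ be the set received and write $N:=N(D)$. In this step we work in $G[N[D]]$, and $P_i,A_i,B_i$ denote their intersections with $N[D]$. An $i$-cut of $D$ is *good* if its gain is at least $\nu-\delta$. We choose a chain of good cuts.

- If $\nu\le\delta$, we take all the cuts $(A_i,B_i)$.
- If $\nu>\delta$, we declare an interval $I$ open if some good $i$-cut with $i\in I$ fits it, and we take the greedy chain. Trimming such a witness leaves it a good $i$-cut.

The partial decomposition of $D$ is the path with bags
$$Y_r:=(N\cap B^r)\cup Z^r\cup Z^{r+1},\qquad 0\le r\le q,$$
rooted at $Y_0$. If $\nu\le\delta$, it has no leftover. Otherwise we choose at most $2(\delta+1)$ *marks* for each interval $I_r$, using Lemma 2 below. A leftover in slab $r$ is passed to Clean, together with the set $Q$ of its vertices that are marks of $I_{r-1}$ or $I_r$. Its guide is constructed in Section 3.2.

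**Clean.** We receive a set with its guide $(T,X)$, its missing set $R$, and a subset $Q$. Let $U$ consist of the root and of all nodes $u$ such that more than $\delta$ vertices of $R\cup Q$ occur only in $T_u$. We follow $U$, and then remove $Q\cap C'$ from each leftover $C'$.

The algorithm starts with $C=J$ and applies a new round to every leftover until none remains.

### 3.2 Algorithm Correctness

We maintain the following invariant. After $t$ rounds, the bags built have size at most $b+5\delta$ and the tree built has Strahler number at most $7t$. Moreover, each remaining set $C$ has defect at most $\delta$ and satisfies
$$\omega(C)+\nu(C)\le 2p-t(\delta+1).$$

#### Initialization

Since $N(J)=\emptyset$, the input tree decomposition, rooted anywhere, is a guide of $J$ with defect $0$. By Lemma 1(b), $\nu(J)\le\omega(J)\le p$.

#### Maintenance

Neither $\omega(\cdot)$ nor $\nu(\cdot)$ increases when passing to a subset. For the last inequality of the invariant, it therefore suffices that one of them drops by $\delta+1$.

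**Descend.** At all times, every wide leftover hangs from the last node $y$ of $U$. This is clear when $U$ is the root. It is preserved by an extension, since any new wide leftover is a subset of the unique old one. The step is thus well defined, and it ends with either no wide leftover or at least two.

Let $Y:=X_y\cup R$, so $|Y|\le b+\delta$. Consider $D_0,D_1,i$ as in the algorithm. By (2), both $N(D_0)$ and $N(D_1)$ lie in $Y$. As $D_0$ and $D_1$ are disjoint subsets of $C$, we have $|P_i\cap D_0|\le\delta$. Lemma 1(c), applied to $D_1$, gives
$$|Y\setminus A_i|\ge\omega-\delta-\nu\qquad\text{and}\qquad|Y\setminus B_i|\ge\omega-\delta-\nu.$$

A component $D$ of $G[D_0\setminus P_i]$ lies strictly on one side of $(A_i,B_i)$, say in $A_i\setminus B_i$. Then $N(D)\subseteq(Y\cap A_i)\cup(P_i\cap D_0)$. Consequently every set passed to Sweep satisfies
$$|N(D)|\le b+3\delta-(\omega-\nu).\tag{3}$$

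This step creates bags of size at most $b+2\delta$, in a tree of Strahler number at most $2$. Its leftovers have defect at most $2\delta$. Those sent directly to Clean are not wide, so for them $\omega(\cdot)$ has dropped by at least $\delta+1$.

**Sweep.** Let $W:=N\cup Z^1\cup\dots\cup Z^q$. The bag $Y_r$ is the intersection of slab $r$ with $W$, enlarged by $N\cap B^r$. A vertex of $N$ lies in $Y_r$ exactly when it lies in $B^r$, which happens for an initial segment of indices. So these bags form a path decomposition of $G[W]$ with $N\subseteq Y_0$. By (G2), they form a partial decomposition of $D$.

Let $(A,B)$ be a good $i$-cut and $Z:=A\cap B$. Then $|Z|\le|P_i|-\nu+\delta$. Since $Z\supseteq P_i\cap N$, we get
$$|Z\cap D|\le\omega-\nu+\delta.\tag{4}$$
Since $\nu_i(D)\le\nu$, Lemma 1(c) gives
$$\text{at least }|Z|-\delta\text{ disjoint paths from }A\cap N\text{ to }B\cap N.\tag{5}$$
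In particular $|Z^r|\le|A^r\cap N|+\delta$, which also holds for $r=0$. Therefore
$$|(N\cap B^r)\cup Z^r|=|N\setminus A^r|+|Z^r|\le|N|+\delta.$$
The other vertices of $Y_r$ lie in $Z^{r+1}\cap D$. By (3) and (4),
$$|Y_r|\le|N|+\omega-\nu+2\delta\le b+5\delta.$$
For $r=q$ we use here that $\omega\geq\nu$.

Next we construct the guide of a leftover $C'$ in slab $r$. If $r\ge1$, take the paths (5) for $(A^r,B^r)$ and keep each one up to its first vertex in $B^r$. This vertex lies in $Z^r$. If $r<q$, take the paths (5) for $(A^{r+1},B^{r+1})$ and keep each one from its last vertex in $A^{r+1}$ onward. This vertex lies in $Z^{r+1}$.

Apart from these ends, the first family lies outside $B^r$ and the second lies outside $A^{r+1}$. These two regions are disjoint from each other and from slab $r$. We may thus contract every path into its end in the slab without identifying two vertices of the slab. Perform the same identifications in the guide of $D$, and restrict the bags to $N[C']$. No bag grows, so this is a guide of $C'$.

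We have $N(C')\subseteq N\cup Z^r\cup Z^{r+1}$. By (5), all but at most $2\delta$ vertices of $N(C')$ belong to $N$ or have absorbed a vertex of $N$. Distinct vertices account in this way for distinct vertices of $N$, and at most $2\delta$ vertices of $N$ were missing from the root bag. The new defect is therefore at most $4\delta$.

It remains to choose the marks when $\nu>\delta$. An $a$-cut fitting $[a,a]$ has gain at most $0$, so it is not good. By (G1), no interval $I_r$ is open. The marks of $I_r$ are the vertices of the sets $S$ and $S'$ in the next lemma.

**Lemma 2.** *If $[a,c]$ is not open, there are sets $S\subseteq A_a$ and $S'\subseteq B_c$, each of size at most $\delta+1$, such that no good $i$-cut $(A,B)$ with $i\in[a,c]$ has $S\subseteq A$ and $S'\subseteq B$.*

*Proof.* Let $F(S,S')$ be the minimum of $\nu-|P_i|+|A\cap B|$ over all triples $(i,A,B)$ in which $i\in[a,c]$ and $(A,B)$ is an $i$-cut of $D$ with $S\subseteq A$ and $S'\subseteq B$. The choice $A=B=N[D]$ is always feasible. The function $F$ is integer-valued and monotone, and it is non-negative since $\nu(D)\le\nu$. The hypothesis says that $F(A_a,B_c)\ge\delta+1$.

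Let $(i,A,B)$ and $(i',A',B')$ be optimal for $(S_1,S')$ and $(S_2,S')$. Then
$$(\max(i,i'),\,A\cup A',\,B\cap B')\qquad\text{and}\qquad(\min(i,i'),\,A\cap A',\,B\cup B')$$
are feasible for $(S_1\cup S_2,S')$ and $(S_1\cap S_2,S')$ respectively. Their values have the same sum as those of the original triples. Hence $F$ is submodular in its first argument, and by symmetry in its second.

Start with $S=\emptyset$. While $F(S,B_c)\le\delta$, submodularity provides a vertex of $A_a$ whose addition increases this value. After at most $\delta+1$ additions, $F(S,B_c)\ge\delta+1$. Now fix $S$ and build $S'\subseteq B_c$ in the same way. We reach $F(S,S')\ge\delta+1$, as required. $\square$

Let $C'$ be a leftover in slab $r$ and let $C''\subseteq C'\setminus Q$. We claim that
$$\nu(C'')\le\nu-\delta-1.\tag{6}$$
If $i\notin I_{r-1}\cup I_r$, then $\nu_i(C'')\le\omega_i(C'')=0$ by (G2), and $0\le\nu-\delta-1$. Otherwise, let $S,S'$ be the marks of the interval containing $i$. Then $S\subseteq A_i\setminus C''$ and $S'\subseteq B_i\setminus C''$. By Lemma 1(a), every $i$-cut of $C''$ extends to an $i$-cut $(A,B)$ of $D$ of the same gain with $S\subseteq A$ and $S'\subseteq B$. By Lemma 2 this cut is not good, which proves (6).

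**Clean.** We have $|R\cup Q|\le4\delta+4(\delta+1)<8(\delta+1)$. The set $U$ is closed under taking ancestors. Unless $U$ is a single node, its leaves account for disjoint sets of at least $\delta+1$ vertices of $R\cup Q$. So $U$ has at most seven leaves, and Strahler number at most $3$. The bags created by following $U$ have size at most $b+4\delta$.

Let $C'$ be a leftover occurring in the component $T_c$ of $T-U$, and let $R'$ be its missing set. By (2), all vertices of $R'\cup(Q\cap C')$ belong to $R\cup Q$ and occur only in $T_c$. As $c\notin U$, there are at most $\delta$ of them. Removing $Q\cap C'$ thus creates a bag of size at most $b+\delta$, and leaves sets of defect at most $\delta$ that avoid $Q$. If these sets went through Sweep, they satisfy (6).

The three steps add at most $2+1+(3+1)=7$ to the Strahler number, so the invariant is maintained.

#### Termination

A non-empty set has $\omega(C)+\nu(C)\ge1$. Hence no leftover remains after $\lceil2p/(\delta+1)\rceil$ rounds, and the result is a tree decomposition of $G$.

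### 3.3 Algorithm Complexity

There are at most $2n$ rounds. The sets treated at any stage are disjoint, so there are at most $n$ of them. Every guide is indexed by the input tree. Computing $\nu(C)$, testing whether an interval is open, evaluating $F$, and finding the paths (5) each take at most $m$ maximum flow computations. We have proved the following.

**Theorem 1.** *Given a tree decomposition of $G$ with bags of size at most $b$, a path decomposition of $G$ with bags of size at most $p$, and an integer $\delta\ge0$, one can compute in polynomial time a rooted tree decomposition of $G$ with bags of size at most $b+5\delta$ and Strahler number at most $7\lceil2p/(\delta+1)\rceil$.*

With $\delta=0$ and optimal inputs, we obtain a decomposition of width exactly $tw(G)$ and Strahler number at most $14(pw(G)+1)$.

## 4 Application to bottom-up layouts

We now answer the question raised in the introduction.

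**Theorem 2.** *For all integers $w,s\ge0$,*
$$\frac19\Big(1+\frac{w}{s+1}\Big)\le\rho(w,s)\le105\Big(1+\frac{w}{s+1}\Big).$$

The proof uses two lemmas. The first is the traversal of [1, Lemma 2], with main children in place of largest subtrees. Given a choice of main children, let $\Phi(u)$ be the union of $X_u$ and of the bags at the upper ends of the side edges on the path from the root to $u$.

**Lemma 3.** *From a rooted tree decomposition with a choice of main children, one can compute in polynomial time a nice tree decomposition of the same width and a bottom-up layout with $J_L^{max}\le\max_u|\Phi(u)|$. In particular, bags of size at most $b'$ and Strahler number $r$ give $J_L^{max}\le b'r$.*

*Proof.* Repeatedly delete leaves with empty bags, and give a main child to each non-leaf node that has none. This does not enlarge any $\Phi(u)$.

Replace each node having several children by a path of Join nodes, attaching the main child at the bottom and one other child at each Join node. Along each original edge, first forget and then introduce the necessary vertices. Build the bag of each original leaf by introductions from a single vertex. Number the nodes in post-order, taking the main branch first at every Join node.

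When a node $x$ is numbered, the nodes numbered so far form the subtree of $x$, together with the main branches of those Join nodes where the path to $x$ takes the side branch. Any vertex that occurs in one of these subtrees but not in its top bag has been forgotten. So the frontier lies in the union of these top bags. If $x$ was created for an original node $u$, this union lies in $\Phi(u)$. If $x$ was created for an original edge $uc$, it lies in $\Phi(u)$ or in $\Phi(c)$. $\square$

**Lemma 4.** *Let $s\ge0$, $w\ge s+3$ and $h\ge0$. There is a connected graph $G_h$ of tree-width $w$ with*
$$pw(G_h)\le w+(2s+5)h,$$
*such that the completion $H$ of any tree decomposition of $G_h$ of width at most $w+s$ satisfies*
$$pw(H)\ge w+(w-s-2)h.$$

*Proof.* Put $g:=s+2$, $d:=w-g$ and $\ell:=2w+1$. Take vertices $v_1,\dots,v_\ell$, with $v_x$ adjacent to $v_y$ when $1\le|x-y|\le g$. Let $V^-$ and $V^+$ be the first $g$ and the last $g$ of them. Add a clique $K$ of size $d$, completely joined to $V^-\cup V^+$, and call the result $\Gamma$.

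Let $G_0$ be the complete graph on $w+1$ vertices. The graph $G_h$ consists of $\Gamma$ and $\ell$ copies of $G_{h-1}$, where the $x$-th copy is joined to $v_x$ by a single edge.

*Widths.* The bags $K\cup\{v_x,\dots,v_{x+g}\}$ show that $tw(\Gamma)\le w$. Hence $tw(G_h)=w$.

For a path decomposition of $G_h$, start with the bag $K\cup V^-\cup V^+$, of size $w+g$. Then, for $x=1,\dots,\ell$, list a path decomposition of the $x$-th copy, adding $V^+\cup\{v_x,\dots,v_{\min(x+g,\ell)}\}$ to all its bags. This gives $pw(G_h)\le pw(G_{h-1})+2g+1$, and the first inequality follows.

*Forced edges.* Let $h\geq 1$ and consider a tree decomposition $(T,X)$ of $G_h$ with bags of size at most $w+s+1=d+2g-1$. Let $U$ be a path of $T$ from a bag containing the clique $K\cup V^-$ to a bag containing the clique $K\cup V^+$. Every bag of $U$ contains $K$, and hence at most $2g-1$ of the vertices $v_x$.

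Suppose that some $v_x$ lies in no bag of $U$. Let $C$ be a component of the subgraph of $\Gamma$ induced by such vertices. It avoids $V^-\cup V^+$. The $g$ vertices preceding its first vertex and the $g$ vertices following its last vertex are neighbors of $C$, so they occur in $U$. All vertices of $C$ occur in a single component of $T-U$. The node of $U$ adjacent to that component must then contain all these $2g$ neighbors, a contradiction. Therefore every $v_x$ is adjacent in $H$ to every vertex of $K$.

*Path-width of $H$.* We use induction on $h$, in the manner of the three-branch argument for trees [10]. The case $h=0$ is clear. For $h\ge1$, fix a path decomposition of $H$. The restriction of $(T,X)$ to a copy of $G_{h-1}$ has width at most $w+s$, and its completion is a subgraph of $H$. So for each $x$ some bag, of index $i_x$, contains at least $w+1+d(h-1)$ vertices of the $x$-th copy.

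Choose $x$ such that $i_x$ is a median of these indices. As $\ell\ge2d+1$, there are $d$ disjoint pairs $(y,z)$, not involving $x$, with $i_y\le i_x\le i_z$. Give each pair its own vertex of $K$. This vertex, together with $v_y$, $v_z$ and the copies numbered $y$ and $z$, forms a connected set in $H$, which must meet the bag of index $i_x$. These $d$ sets are disjoint from each other and from the $x$-th copy. That bag therefore has at least $w+1+dh$ vertices. $\square$

We return to the proof of Theorem 2. For the upper bound, let $tw(G)=w$, $b:=w+1$ and $p:=pw(G)+1$. If $p\le b+s$, Lemma 3 applied to an optimal path decomposition gives $f_s(G)\le p$.

Otherwise put $\delta:=\lfloor s/5\rfloor$, so that $(s+1)/5\le\delta+1\le p$. Theorem 1 and Lemma 3 give
$$f_s(G)\le7(b+5\delta)\Big\lceil\frac{2p}{\delta+1}\Big\rceil\le21p\,\frac{w+1+5\delta}{\delta+1}\le105p\Big(1+\frac{w}{s+1}\Big).$$

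For the lower bound, (1) gives $\rho:=\rho(w,s)\ge1$. Combining (1) with Lemma 4 and letting $h$ grow gives
$$\rho\ge\frac{w-s-2}{2s+5}\ge\frac{w}{5(s+1)}-\frac12,$$
and this is trivially true when $w<s+3$. Hence $1+w/(s+1)\le5\rho+7/2\le9\rho$. This completes the proof of Theorem 2.

Notice that the Strahler bound of Theorem 1 is tight as well. At width $w+s$, Lemma 3 and (1) show that the Strahler number is at least $(pw(H)+1)/(w+s+1)$. If $w<2s+4$, this is $\Omega(pw(G)/(s+1))$ for every graph. If $w\ge2s+4$, it is at least $h/3$ on $G_h$, which is $\Omega(pw(G_h)/(s+1))$ for $h\ge w$.

With a little extra width, the two bounds match on *every* graph. Let $\varepsilon>0$ and $p=pw(G)+1$, and let $b'\ge(1+\varepsilon)(tw(G)+1)$ be an integer. Taking $\delta=\lfloor(b'-tw(G)-1)/5\rfloor$, we see that the least Strahler number of a decomposition with bags of size at most $b'$ lies between $\lceil p/b'\rceil$ and $7\lceil10(1+1/\varepsilon)p/b'\rceil$.

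## 5 A Nearly Optimal Frontier Using Larger Bags

Theorem 2 leaves a constant factor even when $s$ is much larger than $w$. A simpler construction brings this factor arbitrarily close to $1$.

**Theorem 3.** *Let $\varepsilon>0$ and $t:=\lceil6+12/\varepsilon\rceil$. Every graph $G$ has a nice tree decomposition with bags of size at most $3t^2(tw(G)+1)$ and a bottom-up layout with $J_L^{max}\le(1+\varepsilon)(pw(G)+1)$.*

Put $b:=tw(G)+1$ and $\tau:=t^2b$, and define $\omega(\cdot)$ from an optimal path decomposition. The proof rests on the following lemma.

**Lemma 5.** *If $|N(C)|\le\tau<\omega(C)$, then $C$ has a partial decomposition, indexed by a path rooted at one end, in which each bag contains at most $\tau+6tb$ vertices of $C$. Each leftover $C'$ satisfies $|N(C')|\le\tau$ and $\omega(C')\le\omega(C)-\tau+6tb$.*

*Proof.* Restrict $P_i,A_i,B_i$ to $C$. Declare an interval open if a separation of $G[C]$ of order at most $\tau$ fits it, and take the greedy chain.

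If $I_r$ is not open, Menger's theorem gives a family $\mathcal P_r$ of $\tau$ disjoint paths of $G[C]$, each meeting $P_i$ for all $i\in I_r$. Otherwise, by (G1), $I_r=\{a\}$ with $|P_a|\le\tau$, and we let $\mathcal P_r$ consist of the single vertices of $P_a$. In both cases,
$$|P_i|-|\mathcal P_r|\le\omega(C)-\tau\qquad\text{for all }i\in I_r.\tag{7}$$

Fix a slab $r$. Let $Q$ consist of $N(C)\cup Z^r\cup Z^{r+1}$ and one vertex from each path of $\mathcal P_{r-1}$ and $\mathcal P_r$, where $\mathcal P_{-1}:=\emptyset$. Then $|Q|\le5\tau$.

There is a set $M$ of at most $5tb$ vertices such that each component of $G[N[C]]-M$ contains at most $tb$ vertices of $Q$. To find it, root an optimal tree decomposition of $G[N[C]]$ and charge each vertex of $Q$ to the highest node containing it. Repeatedly take a lowest node whose subtree carries at least $tb$ charges, add its bag to $M$, and discard that subtree. This happens at most $5\tau/(tb)=5t$ times.

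Order the components $K_1,\dots,K_\ell$ by non-decreasing value of $|K_x\cap Z^{r+1}|-|K_x\cap Z^r|$. There is at least one, since $|M|<|C|$. Let $M'$ be the part of $M$ in slab $r$. For $x=1,\dots,\ell$, create the bag
$$N(C)\cup M'\cup\big(Z^{r+1}\cap(K_1\cup\dots\cup K_x)\big)\cup\big(Z^r\cap(K_x\cup\dots\cup K_\ell)\big).$$
These bags form a path decomposition of $G[N(C)\cup M'\cup Z^r\cup Z^{r+1}]$. The first contains $Z^r$ and the last contains $Z^{r+1}$, so we can concatenate them over all slabs.

By the choice of order, the quantity
$$\sum_{y\le x}|K_y\cap Z^{r+1}|+\sum_{y>x}|K_y\cap Z^r|$$
is convex in $x$. It is at most $\tau$ for $x=0$ and $x=\ell$, hence for all $x$. Adding $K_x\cap Z^r$ and $M'$, each bag has at most $\tau+6tb$ vertices of $C$.

A leftover $C'$ lies in one slab $r$ and in one of the corresponding components $K_x$. Its neighborhood lies in the bag created for $K_x$, and also in $M\cup(K_x\cap Q)$. Thus $|N(C')|\le6tb\le\tau$.

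A path of $\mathcal P_{r-1}$ or $\mathcal P_r$ that meets $C'$ either meets $M$ or lies entirely in $K_x$. So $C'$ meets at most $6tb$ paths of each family. For $i$ in the corresponding interval, each of the other paths contains a vertex of $P_i\setminus C'$. Together with (7) and (G2), this gives the bound on $\omega(C')$. $\square$

We return to the proof of Theorem 3. Apply Lemma 5 recursively, starting from $J$. When $\omega(C)\le\tau$, finish with the path of bags $N(C)\cup(P_i\cap C)$. All bags have size at most $2\tau+6tb\le3t^2b$.

Take the edges inside each of these paths as main edges. A set $\Phi(u)$ is then a union of one bag for each member of a nested sequence $J=C_0\supset C_1\supset\cdots$. Since $N(C_j)$ lies in the preceding bag, the bag for $C_j$ contributes only its vertices in $C_j$. Put
$$\kappa:=\frac{\tau+6tb}{\tau-6tb}=\frac{t+6}{t-6}\le1+\varepsilon.$$

By induction, the total contribution of a set $C$ and of the sets after it is at most $\kappa\,\omega(C)$. This is clear if $\omega(C)\le\tau$. Otherwise the contribution is at most
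$$\tau+6tb+\kappa\,(\omega(C)-\tau+6tb)=\kappa\,\omega(C).$$
Hence $|\Phi(u)|\le(1+\varepsilon)(pw(G)+1)$ for every node $u$, and Lemma 3 completes the proof of Theorem 3.

## 6 Conclusion

Among tree decompositions of width at most $tw(G)+s$, the best bottom-up traversal loses a factor $\Theta(1+tw(G)/(s+1))$ in the worst case compared with the path-width. Both bounds also hold for the path-width of the completion. The same trade-off therefore governs the clique number and the path-width of chordal supergraphs of $G$.

We have not optimized the constants. For $s\geq w+1$, Theorems 2 and 3 give $\rho(w,s)\le1+O(\sqrt{(w+1)/s})$, and we do not know the exact rate of convergence to $1$. It would also be interesting to know how closely the bound of Theorem 1 can be approached in polynomial time when no path decomposition is supplied.

## References

1. E. Angel, S. Morais, D. Regnault: A bi-criteria FPTAS for scheduling with memory constraints on graphs with bounded tree-width. arXiv:2202.08704 (2022)
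2. E. Angel, C. Chevalier, F. Ledoux, S. Morais, D. Regnault: FPT approximation algorithm for scheduling with memory constraints. Euro-Par (2016)
3. B. Aspvall, A. Proskurowski, J.A. Telle: Memory requirements for table computations in partial $k$-tree algorithms. Algorithmica 27 (2000)
4. J. Babu, M. Basavaraju, L.S. Chandran, D. Rajendraprasad: 2-connecting outerplanar graphs without blowing up the pathwidth. Theor. Comput. Sci. 554 (2014)
5. P. Bellenbaum, R. Diestel: Two short proofs concerning tree-decompositions. Combin. Probab. Comput. 11 (2002)
6. T. Biedl: Triangulating planar graphs while keeping the pathwidth small. arXiv:1505.04235 (2015)
7. H.L. Bodlaender, C. Groenland, S. Norin, N. Rahman: Trade-off between spread and width for tree decompositions. arXiv:2601.04040 (2026)
8. M. Bojańczyk, M. Pilipczuk: Optimizing tree decompositions in MSO. Log. Methods Comput. Sci. 18 (2022)
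9. D. Dereniowski, A. Stański: On tradeoffs between width- and fill-like graph parameters. arXiv:1802.09620 (2018)
10. J.A. Ellis, I.H. Sudborough, J.S. Turner: The vertex separation and search number of a graph. Inf. Comput. 113 (1994)
11. C. Groenland, G. Joret, W. Nadara, B. Walczak: Approximating pathwidth for graphs of small treewidth. arXiv:2008.00779 (2020)
12. T. Korhonen, D. Lokshtanov: An improved parameterized algorithm for treewidth. STOC (2023)
13. D.R. Wood: Tree-partitions of graphs with given pathwidth. arXiv:2605.27780 (2026)
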